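\documentclass[letterpaper,11pt]{article}
\title{Budget-Constrained Diffusion Auctions:\\ Nearly Matching the Clinching Auction in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\maketitle

\begin{abstract}
A seller of one divisible good can reach budget-constrained bidders only through invitations passed along a social network. We ask how much of the performance of the adaptive clinching auction, run with direct access to the whole network, survives when bidders must be persuaded to invite their own competitors. In large markets, almost all of it does. Given $\varepsilon\in(0,1]$ and an upper bound $\beta$ on the budgets, we construct a deterministic polynomial-time auction without subsidies in which it is a dominant strategy to report one's valuation and budget truthfully and to invite all neighbors. On every network whose market-clearing price exceeds a threshold of order $\beta\varepsilon^{-12}\log^5(2/\varepsilon)$, its revenue and liquid welfare are at least $1-\varepsilon$ times those of the clinching auction, and at most an $\varepsilon$ fraction of the good is unsold. No prior is used, and the threshold is independent of the number of bidders, the shape of the network, and the range of valuations. Conversely, every truthful, individually rational mechanism without a deficit needs a threshold of order at least $\beta\varepsilon^{-2}$, and without a known bound on the budgets it cannot guarantee any constant fraction.
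\end{abstract}

\section{Introduction}
The \textit{adaptive clinching auction} of \citet{DLN2012}, which adapts the auction of \citet{A2004} to public budgets, is the reference mechanism for selling a divisible good to \textit{budget-constrained} bidders. It is truthful and Pareto optimal, and it achieves half of the optimal \textit{liquid welfare} (LW) \citep{DL2014}. These guarantees presuppose that the seller can address every bidder. In a \textit{diffusion auction} \citep{LHZZ2017}, the seller knows only its own neighbors in a social network. Everyone else takes part only if invited, and a bidder who sends an invitation brings in a competitor.

\citet{XSK2022} combined the two settings in a network version of the clinching auction that is incentive compatible and non-wasteful. \citet{S2025} asked whether the additional bidders actually improve the outcome. He proved that the LW and the revenue of the clinching auction never fall when bidders are added, even online, provided that all budgets are equal. He also showed that LW can fall when budgets differ. His paper closes by asking which efficiency and revenue guarantees can be achieved in social networks with asymmetric budgets, by clinching or by other mechanisms, and it suggests that much weaker objectives may be needed.

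We take the clinching auction on the \emph{whole} network as the benchmark. The difficulty in approaching it is that offers cannot be withdrawn. A bidder can always hide the part of the network behind them. Whatever they would be offered in that smaller market must therefore be matched in every market that they could reveal. Along a long chain of invitations these commitments accumulate, and they may use up the good before the bidders who matter are reached. We show that in a large market the commitments can be kept to an $\varepsilon$ fraction of the good, on every network.

\subsection{Our Contributions}
We consider one unit of a divisible good and bidders with linear valuations. Valuations, budgets, and neighbors are all private. Let $P$ be the market-clearing price of the whole network. If all budgets are at most $\beta$, both the revenue and the LW of the clinching auction are within $\beta$ of $P$. The ratio $P/\beta$ measures the size of the market.

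Our main result (Theorem~\ref{main}) is a deterministic mechanism with parameters $\varepsilon$ and $\beta$. On all inputs it is incentive compatible and individually rational, and it never pays a bidder. If all budgets are at most $\beta$ and $P/\beta\geq\Lambda$, where $\Lambda=O(\varepsilon^{-12}\log^5(2/\varepsilon))$ depends only on $\varepsilon$, then:
\begin{itemize}
\item[(i)] Its revenue and LW are at least $1-\varepsilon$ times those of the clinching auction on the whole network. Both are at least $(1-\varepsilon)/2$ times the optimal LW.
\item[(ii)] Its outcome is an approximate competitive equilibrium of the whole network.
\item[(iii)] Adding bidders with budgets at most $\beta$, or adding edges, cannot reduce revenue or LW by more than a $2\varepsilon$ fraction.
\end{itemize}
The seller needs no upper bound on $P$. A variant obtains a constant fraction of the optimal LW whenever $\max_iB_i\leq\beta\leq P$ (Corollary~\ref{constant}). Our constants are far too large for practical use, and we have not optimized them. Table~\ref{comparison} compares the result with the two closest studies.

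\begin{table}[t]
\centering
\caption{Guarantees for budget-constrained bidders who join during an auction}
\label{comparison}
\small
\begin{tabular}{lll}
\toprule
& Setting & Guarantee\\
\midrule
\citet{XSK2022} & Fixed budgets, strategic invitations & Non-wastefulness, welfare preservation\\
\citet{S2025} & Equal public budgets, online arrival & LW and revenue are monotone\\
This paper & Private budgets at most $\beta$, & $1-\varepsilon$ of the LW and revenue of\\
& strategic invitations, $P\geq\Lambda\beta$ & clinching on the whole network\\
\bottomrule
\end{tabular}
\end{table}

Assumptions of this kind are necessary (Theorem~\ref{limits}). Consider any incentive compatible and individually rational mechanism that may pay bidders but runs no deficit. A $1-\varepsilon$ guarantee requires $P/\beta=\Omega(\varepsilon^{-2})$, even for equal budgets. The market size needed is therefore $(1/\varepsilon)^{\Theta(1)}$. If no bound on the budgets is known, no constant fraction is attainable, even when each budget is a tiny fraction of $P$. Moreover, no constant fraction is attainable by a mechanism that admits the neighbors of a bidder only after that bidder has finished buying (Proposition~\ref{neutral}).

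The main new tool is a \textit{score} that measures how unlike the end of a long chain a bidder's position is. Only bidders with a high score receive offers. We prove two opposing inequalities. In every network, almost all of the demand comes from bidders with a high score (Lemma~\ref{coverage}). Along every chain of invitations, only a small amount of demand comes from bidders who keep a high score after cutting the chain (Lemma~\ref{chain}). The first inequality gives the revenue guarantee, and the second bounds the accumulated commitments.

\subsection{Related Works}
Without a network, \citet{BCIMS2005} gave a randomized auction for private budgets whose revenue is asymptotically that of the best single price when each budget is small relative to the revenue. Our notion of a large market follows theirs. The factor two between a single price and the unrestricted optimum appears in \citet{Ab2006} for revenue and in \citet{DL2014} for LW. For the clinching auction, \citet{BCMX2010} showed that understating a budget does not pay, and \citet{ZLSZXH2026} extended this to splitting a budget among false identities.

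Diffusion auctions have mostly been studied without budgets. \citet{LHZ2020} characterized the incentive compatible ones. \citet{TKTY2019} showed that efficiency is incompatible with the absence of a deficit, and gave approximately efficient mechanisms that may run a deficit. The multi-unit mechanism of \citet{FZLKX2023} can favor bidders with more invitations, and its welfare guarantee refers to the part of the network that it explores. \citet{ZLCHW2026} obtained a welfare guarantee with an additive error by randomization. \citet{ZZZ2023} and \citet{HHFGL2025} studied revenue under prior distributions. To our knowledge, no earlier published mechanism for budget-constrained bidders has a worst-case guarantee against the LW or the revenue of the whole network.

Some of our ingredients are standard. Dominators are the diffusion critical nodes of \citet{LHZZ2017}. Rationing by a common cap is the uniform rule studied by \citet{Sp1991}. Lemma~\ref{coverage} uses the distinction between heavy and light children of \citet{ST1983}. Lemma~\ref{chain} is similar in spirit to the dimension bounds for mean porous sets of \citet{KR1997}.

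\paragraph{Organization of this paper.}
Section~2 describes the model and the benchmark. Section~3 defines the mechanism and proves its incentive properties. Section~4 proves the guarantees for LW and revenue. Section~5 gives the impossibility results, and Section~6 concludes. Two short proofs are deferred to the appendix.

\paragraph{Notation.}
For a vector $w$ and a set $S$, we write $w(S):=\sum_{i\in S}w_i$. For a real number $x$, we write $x^+:=\max(x,0)$.

\section{Our Model}
A seller, denoted by $0$, owns one unit of a divisible good and has a fixed set of neighbors among finitely many bidders. Bidder $i$ has a valuation $v_i>0$ per unit, a budget $B_i>0$, and a set $R_i$ of neighbors. The bidder reports a valuation, a budget, and a set $R'_i\subseteq R_i$ of \textit{invitations}. The reported network is the directed graph with an edge from the seller to each of its neighbors and an edge for each invitation. The set $N$ of \textit{participants} consists of the bidders reachable from the seller.

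A \textit{mechanism} sees only the reports of the participants. It chooses an allocation $x\geq0$ with $x(N)\leq1$ and payments $\pi$. Other bidders receive and pay nothing. The utility of $i$ is $v_ix_i-\pi_i$ if $\pi_i\leq B_i$, and $-\infty$ otherwise. We use the following properties.
\begin{itemize}
\item \textbf{Incentive Compatibility (IC):} Whatever the others report, the report $(v_i,B_i,R_i)$ maximizes the utility of $i$.
\item \textbf{Individual Rationality (IR):} This report always yields non-negative utility. In particular, budgets are respected.
\item \textbf{No Positive Transfers (NPT):} $\pi_i\geq0$ for every $i$. The weaker property \textbf{Non-Deficit (ND)} requires only $\pi(N)\geq0$.
\end{itemize}
The objectives, evaluated under truthful reports, are
\[
\LW:=\sum_{i\in N}\min(v_ix_i,B_i)\qquad\text{and}\qquad\REV:=\pi(N).
\]
Let $\OPT$ be the largest LW of any allocation. IR implies $\REV\leq\LW\leq\OPT$.

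Let $W(p):=\sum_{i\in N:\,v_i\geq p}B_i$. The \textit{market-clearing price} is $P:=\max\{p\geq0\mid W(p)\geq p\}$. Since $W$ is non-increasing,
\begin{equation}
\label{price}
P\geq\min(p,W(p))\ \text{ for every }p,\qquad\text{and}\qquad W(p)<p\ \text{ implies }\ P<p.
\end{equation}
Let $\LW^{\rm cl}$ and $\REV^{\rm cl}$ be the objectives attained by the adaptive clinching auction when it is given the true valuations and budgets of all of $N$. The following comparison is close to one made by \citet{DL2014}. A proof is in Appendix~\ref{app-benchmark}.

\begin{proposition}
\label{benchmark}
We have $\OPT\leq2P$. If $|N|\geq2$ and all budgets are at most $\beta$, then
\[
P-\beta\leq\REV^{\rm cl}\leq\LW^{\rm cl}\leq P+\beta.
\]
\end{proposition}

\section{The Mechanism}
\subsection{Views and Scores}
A vertex $a$ \textit{dominates} a participant $j$ if every path from the seller to $j$ contains $a$. Let $D(a)\subseteq N$ be the set of participants dominated by $a$. Thus $i\in D(i)$ and $D(0)=N$. Domination is the ancestor relation of a tree rooted at the seller, the \textit{dominator tree}, which is computable in polynomial time \citep{LT1979}. The word ``child'' always refers to this tree.

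\begin{definition}
A \textit{view} of $i\in N$ is a set obtained as follows: delete all invitations of $i$, or all but one, and take the bidders other than $i$ who are still reachable from the seller.
\end{definition}

For $g\geq0$ and $\zeta>0$, define
\[
\varphi_g(\zeta):=
\begin{cases}
9g/\zeta&\text{if }g\geq40\text{ and }\zeta\leq g+1,\\
1&\text{otherwise.}
\end{cases}
\]
This function is at least $1$ and is non-increasing in $\zeta$.

\begin{definition}
\label{score}
Let $w\in[0,1]^N$ be a weight vector, and put $w_0:=0$. Let $0=a_0,a_1,\ldots,a_r=i$ be the path to $i$ in the dominator tree. For $t<r$, the \textit{side weight} at $a_t$ is
$g_t:=w\bigl(D(a_t)\setminus(D(a_{t+1})\cup\{a_t\})\bigr)$.
The \textit{score} of a view $S$ of $i$ is
\[
\Phi_w(i,S):=\bigl(1+w(S\cap D(i))\bigr)\prod_{t=0}^{r-1}\varphi_{g_t}\bigl(1+w(S\cap D(a_{t+1}))\bigr).
\]
\end{definition}

A score is high if the view contains much weight behind $i$, or if the path to $i$ passes side branches that outweigh the branch it follows.

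\begin{example}
Let there be $n\geq41$ bidders of weight $1$. If all are neighbors of the seller, each has score $9(n-1)$ without inviting anyone. If they form a path, the $t$-th bidder has score $n-t+1$ in the view that keeps their invitation, and score $1$ in the view that deletes it. Now suppose that a score of $n/100>1$ is required. Everyone qualifies in the star. In the path, all but the last one percent qualify, and nobody qualifies after cutting the path.
\end{example}

\begin{lemma}
\label{views}
The following holds for every $i\in N$.
\begin{itemize}
\item[(i)] Each view of $i$ is the union of $N\setminus D(i)$ and the sets $D(b)$ for some children $b$ of $i$. For every child $b$, some view contains $D(b)$.
\item[(ii)] Scores of $i$ do not depend on $w_i$. If $i$ withdraws some invitations, every view of $i$ in the new network is also a view in the old network, with the same score.
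\end{itemize}
\end{lemma}
\begin{proof}
(i) Bidders outside $D(i)$ are reachable without $i$. Let $b$ be a child of $i$ and let $j\in D(b)$. A simple path to $j$ visits $i$ before $b$, so its part after $b$ uses no invitation of $i$. Hence $j$ stays reachable exactly when $b$ does. A simple path to $b$ uses exactly one invitation of $i$, and keeping that invitation keeps $b$ reachable.

(ii) The statement about views is immediate from their definition. Simple paths to $i$ use no invitation of $i$, so the sequence $a_0,\ldots,a_r$ is the same in both networks. The set $O_t:=N\setminus D(a_t)$ consists of the bidders reachable by a path that avoids $a_t$. Such a path also avoids $i$. Thus $O_t$ is the same in both networks and does not contain $i$. The score is determined by the numbers $g_t=w(O_{t+1}\setminus(O_t\cup\{a_t\}))$ and $w(S\cap D(a_{t+1}))=w(S\setminus O_{t+1})$ for $t<r$.
\end{proof}

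\subsection{Overview of the Mechanism}
Fix $\varepsilon\in(0,1]$ and $\beta>0$. We measure money in units of $\beta$, so that $\beta=1$. Reported budgets above $1$ are replaced by $1$. In the description of the mechanism, $v_j$ and $B_j$ denote the reports after this replacement. Put
\[
\eta:=\frac1{\lceil10/\varepsilon\rceil},\qquad
\Lambda:=\bigl(480\,\lceil14+\ln(1/\eta)\rceil\bigr)^5\eta^{-12},\qquad
p_\ell:=\Lambda(1+\eta)^\ell\quad(\ell=0,1,\ldots).
\]
The good is sold only at the prices $p_\ell$. For a \textit{level} $\ell$ and a \textit{cap} $c\in[0,1]$, define
\[
e_j(\ell,c):=
\begin{cases}
B_j&\text{if }v_j\geq p_{\ell+1},\\
\min(B_j,c)&\text{if }p_\ell\leq v_j<p_{\ell+1},\\
0&\text{if }v_j<p_\ell,
\end{cases}
\qquad E_S(\ell,c):=\sum_{j\in S}e_j(\ell,c).
\]
This is the expenditure of $S$ at price $p_\ell$ when bidders who are about to drop out may spend at most $c$. It is continuous and non-decreasing in $c$, with $E_N(\ell,0)=W(p_{\ell+1})$ and $E_N(\ell,1)=W(p_\ell)$.

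The \textit{class} of a cap $c>0$ is the integer $h\geq0$ with $2^{-h-1}<c\leq2^{-h}$. Each level $\ell$ and class $h$ determine a number $M$ and a weight vector $w$:
\[
M:=2^hp_\ell,\qquad
w_j:=\begin{cases}\min(2^hB_j,1)&\text{if }v_j\geq p_\ell,\\0&\text{otherwise.}\end{cases}
\]
For a cap $c$ of class $h$ and a bidder with $v_j\geq p_\ell$, we have
\begin{equation}
\label{weights}
\frac{\min(B_j,c)}{p_\ell}\leq\frac{w_j}{M}\leq\frac{2e_j(\ell,c)}{p_\ell}.
\end{equation}
In particular, $E_S(\ell,c)\leq p_\ell$ implies $w(S)\leq2M$.

\begin{definition}
A \textit{certificate} of $i$ at level $\ell$ is a pair consisting of a view $S$ of $i$ and a cap $c\in(0,1]$ such that
\[
\text{(C1)}\quad E_S(\ell,c)\leq(1-2\eta)p_\ell,\qquad\qquad
\text{(C2)}\quad\Phi_w(i,S)\geq\eta^2M/800,
\]
where $M$ and $w$ belong to $\ell$ and the class of $c$. The \textit{allowance} $c_{i\ell}$ is the largest cap in such a certificate, or $0$ if there is none.
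\end{definition}

The largest cap exists, because for each view and class the valid caps form an interval that is closed on the right. Bidder $i$ may spend up to $c_{i\ell}$ at price $p_\ell$, and Algorithm~\ref{alg} makes the best such purchases on their behalf.

\begin{algorithm}[ht]
\caption{Diffusion auction with scored allowances}
\label{alg}
\begin{algorithmic}[1]
\STATE Compute $N$ and the dominator tree. Set $B_i:=\min(B_i,1)$ and $x_i:=\pi_i:=0$ for $i\in N$.
\FOR{$i\in N$}
\FOR{$\ell=0,1,\ldots$ as long as $p_\ell\leq v_i$}
\STATE $s_{i\ell}:=\min(c_{i\ell},B_i-\pi_i)$.
\STATE $x_i:=x_i+s_{i\ell}/p_\ell$ and $\pi_i:=\pi_i+s_{i\ell}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never checks the remaining supply. We prove in Section~\ref{sec-feasible} that it allocates at most one unit on every input.

\begin{lemma}
\label{incentives}
Algorithm~\ref{alg} satisfies IC, IR, and NPT. On rational inputs it runs in time polynomial in the input size and $1/\varepsilon$.
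\end{lemma}
\begin{proof}
Fix the reports of the others. Whether $i$ participates does not depend on $i$'s report. By Lemma~\ref{views}~(ii), the allowances of $i$ do not depend on the valuation and budget that $i$ reports, and they are largest when $i$ invites all neighbors. Let $c_{i\ell}$ be these largest allowances, and let $v_i,B_i$ be the true parameters. Every report with finite utility leads to expenditures satisfying
\[
0\leq s_{i\ell}\leq c_{i\ell},\qquad\sum_\ell s_{i\ell}\leq\min(B_i,1),
\]
and to the utility $\sum_\ell s_{i\ell}(v_i/p_\ell-1)$. The truthful report fills the cheapest levels first and stops when the price exceeds $v_i$. This maximizes the utility subject to these constraints, which proves IC and IR. NPT is clear.

Each bidder has at most $|N|$ views and polynomially many relevant levels. For a given view and level, the largest cap satisfying (C1) is found from a piecewise linear inequality. Once $2^{-h}$ is below the smallest budget, $w$ no longer changes with $h$, while the right side of (C2) grows. Hence only polynomially many classes need to be tested.
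\end{proof}

\section{Liquid Welfare and Revenue on Arbitrary Networks}
\begin{theorem}
\label{main}
Let $\varepsilon\in(0,1]$ and $\beta>0$. Algorithm~\ref{alg} is a deterministic polynomial-time mechanism that allocates at most one unit and satisfies IC, IR, and NPT. Suppose that all budgets are at most $\beta$ and that $P\geq\Lambda\beta$, where $\Lambda=O(\varepsilon^{-12}\log^5(2/\varepsilon))$ is defined above. Then the following holds on every network.
\begin{itemize}
\item[(i)] $(1-\varepsilon)P\leq\REV\leq\LW\leq(1+\varepsilon)P$.
\item[(ii)] $\REV\geq(1-\varepsilon)\LW^{\rm cl}\geq(1-\varepsilon)\REV^{\rm cl}$, and $\REV\geq(1-\varepsilon)\OPT/2$.
\item[(iii)] At most $\varepsilon$ units are unsold, and at most $\varepsilon$ units are sold at prices below $(1-\varepsilon)P$. The bidders with $v_i\geq(1+\varepsilon)P$ leave at most $\varepsilon P$ of their budgets unspent in total.
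\end{itemize}
\end{theorem}

Since nobody buys at a price above their valuation, property~(iii) says that the outcome is an approximate competitive equilibrium. Also, $P$ cannot fall when bidders or edges are added. If the budgets remain at most $\beta$, property~(i) therefore shows that such additions preserve at least a fraction $(1-\varepsilon)/(1+\varepsilon)\geq1-2\varepsilon$ of both objectives. The following consequence for smaller markets is proved in Appendix~\ref{app-constant}.

\begin{corollary}
\label{constant}
There is an absolute constant $\alpha>0$ such that, for every $\beta>0$, some deterministic mechanism satisfying IC, IR, and NPT has $\REV\geq\alpha\,\OPT$ whenever $\max_iB_i\leq\beta\leq P$.
\end{corollary}

Section~\ref{sec-scores} proves the two inequalities for scores. Section~\ref{sec-feasible} deduces feasibility from the second one, and Section~\ref{sec-proof} deduces the guarantees from the first one.

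\subsection{Two Inequalities for Scores}
\label{sec-scores}
In this subsection, the network and $w\in[0,1]^N$ are arbitrary. Let $\Phi^*_w(i)$ be the largest score of a view of $i$. The first inequality shows that low scores are rare.

\begin{lemma}
\label{coverage}
We have $\displaystyle\sum_{i\in N}\frac{w_i}{\sqrt{\Phi^*_w(i)}}\leq10\sqrt{w(N)}$.
\end{lemma}
\begin{proof}
For a vertex $a$, let $m_a:=w(D(a))$, and let $z_a$ be the largest $m_b$ over the children $b$ of $a$, with $z_a:=0$ for a leaf. For a child $b$ of $a$, put
\[
g(b):=m_a-w_a-m_b,\qquad\lambda_b:=\varphi_{g(b)}(1+m_b)\geq1.
\]
Consider a bidder $i$ with dominators $a_0,\ldots,a_r$. By Lemma~\ref{views}~(i), some view $S$ has $w(S\cap D(i))\geq z_i$. Since each $\varphi_g$ is non-increasing, $\Phi^*_w(i)\geq(1+z_i)\prod_{t=1}^r\lambda_{a_t}$. The sum in the lemma is therefore at most $F_0$, where
\[
F_a:=\frac{w_a}{\sqrt{1+z_a}}+\sum_{b\text{ child of }a}\frac{F_b}{\sqrt{\lambda_b}}.
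\]
Clearly $F_a\leq m_a$. We prove $F_a\leq10\sqrt{m_a}$ by induction from the leaves. Write $m:=m_a$. The claim is immediate for $m\leq100$, so let $m>100$.

Call a child $b$ \textit{light} if $m_b\leq(m-w_a)/2$. For a light child, $g(b)\geq(m-w_a)/2\geq\max(m_b,0.495m)$, and in particular $g(b)\geq40$. Thus $\lambda_b\geq4.455\,m/(1+m_b)$. The bounds $F_b^2\leq m_b^2$ and $F_b^2\leq100m_b$ give $F_b^2(1+m_b)\leq101m_b^2$. Hence
\[
\frac{F_b}{\sqrt{\lambda_b}}\leq\sqrt{\frac{101}{4.455}}\cdot\frac{m_b}{\sqrt m}\leq\frac{5m_b}{\sqrt m}.
\]

Case 1: All children are light. Then $F_a\leq1+5\sqrt m\leq10\sqrt m$.

Case 2: Some child $b$ is not light. This child is unique, and $1+z_a\geq m/2$. The first term of $F_a$ is thus at most $5w_a/\sqrt m$. By the induction hypothesis and the concavity of the square root,
\[
F_a\leq10\sqrt{m_b}+\frac{5(m-m_b)}{\sqrt m}\leq10\sqrt m.\qedhere
\]
\end{proof}

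The second inequality shows that high scores are rare among views that omit a common bidder.

\begin{lemma}
\label{chain}
Let $k\in N$, $I\subseteq N$, and $X\geq0$. Suppose that each $i\in I$ has a view $S_i$ with $k\notin S_i$ and $w(S_i)\leq X$. Then
\[
\sum_{i\in I}w_i\,\Phi_w(i,S_i)^{1/5}\leq7(X+1).
\]
\end{lemma}
\begin{proof}
Put $\psi_g:=\varphi_g^{1/5}$. We first note that
\begin{equation}
\label{integral}
\int_0^x\psi_g(\zeta)\,{\rm d}\zeta\leq x+0.97g\qquad(x\geq0).
\end{equation}
This is trivial for $g<40$. For $g\geq40$, the bound $9^{1/5}\leq1.552$ gives
\[
\int_0^\infty(\psi_g(\zeta)-1)\,{\rm d}\zeta=\tfrac54(9g)^{1/5}(g+1)^{4/5}-(g+1)\leq0.94(g+1)\leq0.97g.
\]

Rename the dominators of $k$ as $0,1,\ldots,r=k$, in order from the seller. By Lemma~\ref{views}~(i), $I\subseteq\{1,\ldots,r\}$. Let $g_0,\ldots,g_{r-1}$ be the side weights on this path, and let $g_r:=w(D(k)\setminus\{k\})$. Define $y_0:=0$ and $y_{t+1}:=y_t+w_t+g_t$, so that $y_t=w(N\setminus D(t))$ for $t\leq r$. For $t\in I$, put
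\[
z_t:=w(S_t\cap D(t)),\qquad\xi_t:=1+w(S_t)=1+y_t+z_t,\qquad\omega_t:=\tfrac17w_t(1+z_t)^{1/5}.
\]
If $t<r$, the view $S_t$ omits $k$ and hence all of $D(t+1)$, again by Lemma~\ref{views}~(i). Thus $z_t\leq g_t$, and this also holds for $t=r$. Using $w_t\leq1$ and $(1+z)^{1/5}\leq1+z/5$, we obtain
\begin{equation}
\label{own}
\omega_t\leq\xi_t-y_t\qquad\text{and}\qquad\omega_t\leq w_t+0.03g_t.
\end{equation}
For $u<t$, we have $1+w(S_t\cap D(u+1))=\xi_t-y_{u+1}$. For $\tau=0,\ldots,r+1$, define a measure on $(y_\tau,\infty)$ by
\[
\mu_\tau:=\sum_{t\in I:\ t\geq\tau}\omega_t\Bigl(\prod_{u=\tau}^{t-1}\psi_{g_u}(\xi_t-y_{u+1})\Bigr)\delta_{\xi_t},
\]
where $\delta_\xi$ is the unit mass at $\xi$. The sum in the lemma equals $7\mu_0((0,X+1])$. It therefore suffices to prove
\begin{equation}
\label{prefix}
\mu_\tau((y_\tau,x])\leq x-y_\tau\qquad(x\geq y_\tau).
\end{equation}

We use downward induction on $\tau$, starting from $\mu_{r+1}=0$. The measure $\mu_\tau$ is obtained by multiplying $\mu_{\tau+1}$ by the density $\psi_{g_\tau}(\,\cdot-y_{\tau+1})$ and then adding the atom $\omega_\tau\delta_{\xi_\tau}$ if $\tau\in I$. If $x\leq y_{\tau+1}$, only this atom can contribute, and it does so only when $x\geq\xi_\tau$. Then \eqref{prefix} follows from the first inequality in \eqref{own}.

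Let $x>y_{\tau+1}$. The density is non-increasing, so each of its superlevel sets in $(y_{\tau+1},x]$ is an interval with left end $y_{\tau+1}$. By induction, the $\mu_{\tau+1}$-measure of such an interval is at most its length. Integrating over the superlevel sets, and then using \eqref{integral} and \eqref{own}, gives
\begin{align*}
\mu_\tau((y_\tau,x])&\leq w_\tau+0.03g_\tau+\int_0^{x-y_{\tau+1}}\psi_{g_\tau}(\zeta)\,{\rm d}\zeta\\
&\leq w_\tau+g_\tau+x-y_{\tau+1}=x-y_\tau.\qedhere
\end{align*}
\end{proof}

\subsection{Feasibility}
\label{sec-feasible}
In this subsection the reports are arbitrary, and $W$ and $P$ are computed from them. For $\sigma\in(0,1)$, the \textit{$\sigma$-clearing state} $(\ell,c)$ consists of the smallest level with $E_N(\ell,0)\leq\sigma p_\ell$ and the largest $c\in[0,1]$ with $E_N(\ell,c)\leq\sigma p_\ell$. Continuity in $c$, the minimality of $\ell$, and \eqref{price} give, respectively,
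\begin{equation}
\label{clearing}
E_N(\ell,c)=\sigma p_\ell\ \text{ if }c<1,\qquad
W(p_\ell)>\sigma p_{\ell-1}\ \text{ if }\ell\geq1,\qquad
P<p_{\ell+1}.
\end{equation}

\begin{lemma}
\label{feasible}
Consider any expenditures such that $0\leq s_{i\ell}\leq c_{i\ell}$, $\sum_\ell s_{i\ell}\leq B_i$, and $s_{i\ell}=0$ whenever $p_\ell>v_i$. Then $\sum_{i,\ell}s_{i\ell}/p_\ell\leq1$. Moreover, at most $\eta$ units are bought at prices below $P/(1+\eta)$.
\end{lemma}
\begin{proof}
Let $(L,c^*)$ be the $(1-\eta)$-clearing state. Call a purchase $s_{i\ell}>0$ \textit{exceptional} if $\ell<L$, or if $\ell=L$ and $c_{iL}>c^*$. The other purchases of bidder $i$ amount to at most $e_i(L,c^*)/p_L$ units, and hence to at most $1-\eta$ units over all bidders. By \eqref{clearing}, $p_L>P/(1+\eta)$. It remains to show that the exceptional purchases amount to at most $\eta$ units.

Fix $\ell\leq L$. Let $I_\ell$ be the set of bidders with an exceptional purchase at level $\ell$, and choose a certificate $(S_i,c_{i\ell})$ for each of them. We claim that, for every $k\in N$,
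\begin{equation}
\label{onechain}
\sum_{i\in I_\ell:\ k\notin S_i}\frac{s_{i\ell}}{p_\ell}\leq A_\ell:=480\,(\eta^2p_\ell)^{-1/5}.
\end{equation}
Consider the terms for which $c_{i\ell}$ has class $h$, with the corresponding $M$ and $w$. By \eqref{weights} and (C1), $s_{i\ell}/p_\ell\leq w_i/M$ and $w(S_i)\leq2M$. By Lemma~\ref{chain} and (C2), these terms sum to at most
\[
\frac{7(2M+1)}{M}\Bigl(\frac{800}{\eta^2M}\Bigr)^{1/5}\leq60\,(\eta^22^hp_\ell)^{-1/5},
\]
where we used $M\geq7$ and $800^{1/5}<4$. Since $\sum_{h\geq0}2^{-h/5}<8$, \eqref{onechain} follows.

We now choose $k$ at random so that each $S_i$ omits $k$ with substantial probability, and take expectations in \eqref{onechain}. We may assume $I_\ell\neq\emptyset$.

Case 1: $\ell=L$. Then $c^*<1$, so $E_N(L,c^*)=(1-\eta)p_L$. Choose $k$ with probability proportional to $e_k(L,c^*)$. By (C1) and $c^*<c_{iL}$,
\[
\Pr[k\in S_i]\leq\frac{1-2\eta}{1-\eta}\leq1-\eta.
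\]
The exceptional purchases at level $L$ therefore amount to at most $A_L/\eta$ units.

Case 2: $\ell=L-j$ with $j\geq1$. Choose $k$ among the bidders with $v_k\geq p_L$, with probability $B_k/W(p_L)$. These bidders contribute their full budgets to expenditures at level $\ell$. By (C1) and \eqref{clearing},
\[
\Pr[k\in S_i]\leq\frac{(1-2\eta)p_\ell}{(1-\eta)p_{L-1}}\leq(1+\eta)^{-j}\leq\frac1{1+j\eta}.
\]
The exceptional purchases at level $\ell$ therefore amount to at most $(1+1/(j\eta))A_\ell$ units.

Finally, we sum over the levels. We have $A_\ell=A_0(1+\eta)^{-\ell/5}$, and
$\sum_{\ell\geq0}(1+\eta)^{-\ell/5}\leq1+5/\ln(1+\eta)\leq6/\eta$.
Since $1+1/(j\eta)\leq2$ for $j>1/\eta$, the total is at most
\[
\frac{A_0}\eta+2\sum_{\ell\geq0}A_\ell+\sum_{j=1}^{1/\eta}\frac{A_0}{j\eta}
\leq\frac{A_0\,(14+\ln(1/\eta))}{\eta}
=\frac{480\,(14+\ln(1/\eta))}{\eta^{7/5}\Lambda^{1/5}}\leq\eta.\qedhere
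\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\label{sec-proof}
We first show that condition (C2) turns away little demand.

\begin{lemma}
\label{service}
If $c\in[0,1]$ and $E_N(\ell,c)\leq(1-2\eta)p_\ell$, then the output of Algorithm~\ref{alg} satisfies
\[
\sum_{i:\ v_i\geq p_\ell}\Bigl(\frac{\min(B_i,c)}{p_\ell}-x_i\Bigr)^+\leq\frac\eta2.
\]
\end{lemma}
\begin{proof}
Assume $c>0$, and let $M$ and $w$ belong to $\ell$ and the class of $c$. Then $w(N)\leq2M$. Let $U:=\{i\in N\mid\Phi^*_w(i)<\eta^2M/800\}$. Lemma~\ref{coverage} gives
\[
w(U)\leq\sqrt{\eta^2M/800}\cdot10\sqrt{2M}=\eta M/2.
\]
By \eqref{weights}, the bidders in $U$ contribute at most $\eta/2$ to the sum. Every view satisfies (C1) with the cap $c$, so each $i\notin U$ has $c_{i\ell}\geq c$. If $v_i\geq p_\ell$, such a bidder spends at least $\min(B_i,c)$ at prices of at most $p_\ell$, and contributes nothing.
\end{proof}

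\begin{proof}[Proof of Theorem~\ref{main}]
The first sentence follows from Lemmas~\ref{incentives} and~\ref{feasible}. Assume now that all budgets are at most $\beta=1$ and that $P\geq p_0$. Recall that $\eta\leq\varepsilon/10\leq1/10$. Let $(K,c)$ be the $(1-2\eta)$-clearing state, and put $q:=p_{K+1}$ and $H:=\{i\in N\mid v_i\geq q\}$. We claim that
\begin{equation}
\label{state}
\frac{E_N(K,c)}q\geq\frac{1-2\eta}{(1+\eta)^2}\geq1-4\eta
\qquad\text{and}\qquad
q\leq\frac{(1+\eta)^2}{1-2\eta}P\leq(1+6\eta)P.
\end{equation}
If $c<1$, the first claim follows from \eqref{clearing}. If $c=1$, then $W(p_K)=E_N(K,1)<p_K$, so $p_K>P\geq p_0$. Thus $K\geq1$, and \eqref{clearing} gives $E_N(K,1)>(1-2\eta)p_{K-1}$, as required. The second claim follows from $p_0\leq P$ if $K=0$. Otherwise it follows from $P\geq\min(p_K,W(p_K))\geq(1-2\eta)p_{K-1}$.

We have $E_N(K+1,1)=W(q)\leq(1-2\eta)p_K<q$. Hence $W(q)\leq P$ by \eqref{price}, and Lemma~\ref{service} applies to $(K+1,1)$. It gives
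\begin{equation}
\label{high}
x(H)\geq W(q)/q-\eta/2.
\end{equation}
For the bidders with $p_K\leq v_i<q$, we apply Lemma~\ref{service} to $(K,c)$. Adding the two bounds yields
\[
x(N)\geq E_N(K,c)/q-\eta\geq1-5\eta.
\]
By Lemma~\ref{feasible}, at most $\eta$ units are sold below $P/(1+\eta)$. This proves the first sentence of~(iii), and also
\[
\REV\geq\frac{(1-6\eta)P}{1+\eta}\geq(1-7\eta)P.
\]
Bidders outside $H$ have valuations below $q$, so \eqref{state} and \eqref{high} give
\[
\LW\leq W(q)+q\,(1-x(H))\leq(1+\eta/2)q\leq(1+7\eta)P.
\]
This proves (i). Since $1\leq\eta P$, we also have $(1-7\eta)P\geq(1-8\eta)(P+1)$, and (ii) follows from Proposition~\ref{benchmark}. Finally,
\[
\pi(H)\geq\frac{P}{1+\eta}\,(x(H)-\eta)\geq(1-7\eta)W(q)-\tfrac32\eta P\geq W(q)-9\eta P.
\]
The total budget of $H$ is $W(q)$, and $H$ contains every bidder with $v_i\geq(1+\varepsilon)P$. This completes the proof of~(iii).
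\end{proof}

\section{Limits of Diffusion with Budgets}
We now show that Theorem~\ref{main} needs both a large market and a known bound on the budgets. The results are stated for LW, and they also apply to revenue because $\REV\leq\LW$. Recall that the clinching auction earns at least $P-\max_iB_i$.

\begin{theorem}
\label{limits}
For every mechanism satisfying IC, IR, and ND, the following holds, even if budgets are public and the network is a tree.
\begin{itemize}
\item[(i)] For every $\beta>0$ and $\varepsilon\in(0,1/8)$, there is an instance with all budgets equal to $\beta$ in which $P\geq\beta/(64\varepsilon^2)$ and $\LW<(1-\varepsilon)P$.
\item[(ii)] For every $\alpha\in(0,1]$ and integer $m\geq1$, there is an instance with $\max_iB_i\leq P/m$ and $\LW<\alpha P$. It can be chosen with $P$ above any prescribed bound or, alternatively, with all budgets below any prescribed positive bound.
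\end{itemize}
\end{theorem}

Both parts follow from one construction, in which each group of bidders leaves behind a commitment to one of its members.

\begin{lemma}
\label{lock}
Fix a mechanism satisfying IC, IR, and ND. Let $\alpha>0$ and $0\leq q_0<q_1<\cdots<q_K$, and let $n_1,\ldots,n_K$ be positive integers. For $k=1,\ldots,K$, put
\[
b_k:=\frac{q_k}{n_k},\qquad\rho_k:=\frac{\alpha q_k-q_{k-1}-\sum_{j=1}^{k-1}b_j}{q_k-q_{k-1}}.
\]
If $\rho_K+\sum_{k=1}^{K-1}\rho_k/n_k>1$, then for some $k$ there is an instance on a tree, with budgets in $\{b_1,\ldots,b_k\}$, such that $P\geq q_k$ and $\LW<\alpha q_k$.
\end{lemma}
\begin{proof}
Let $G_k$ be a group of $n_k$ bidders with valuation $q_k$ and budget $b_k$. Let $T:=\sum_{k=1}^Kq_k$ be the total budget, and let $V$ be large. The instance $\mathcal I_1$ consists of $G_1$, joined directly to the seller. Given $\mathcal I_k$, let $X_k$ be the total allocation to $G_k$, and pick $i_k\in G_k$ who receives at least $X_k/n_k$. To obtain $\mathcal I_{k+1}$, raise the valuation of $i_k$ to $V$ and make $G_{k+1}$ the set of neighbors of $i_k$.

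In $\mathcal I_k$ we have $P\geq q_k$. Suppose that $\LW\geq\alpha q_k$ in every $\mathcal I_k$. The bidders $i_1,\ldots,i_{k-1}$ contribute at most their budgets to the LW, and the remaining bidders outside $G_k$ have valuations of at most $q_{k-1}$. Hence
\[
\alpha q_k\leq\sum_{j=1}^{k-1}b_j+q_{k-1}(1-X_k)+q_kX_k,
\]
that is, $X_k\geq\rho_k$.

Now consider $i_k$ in $\mathcal I_K$, where $k<K$. By reporting $q_k$ and inviting nobody, this bidder produces $\mathcal I_k$ and obtains utility at least $V\rho_k/n_k-b_k$. Under truthful reports, ND and the budgets of the others imply $\pi_{i_k}\geq-(T-b_k)$. IC thus gives $x_{i_k}\geq\rho_k/n_k-T/V$. The total allocation in $\mathcal I_K$ is therefore at least $\rho_K+\sum_{k<K}\rho_k/n_k-KT/V$. This exceeds $1$ for large $V$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limits}]
(i) Measure money so that $\beta=1$. Let $\alpha:=1-\varepsilon$ and $r:=\lceil1/(8\varepsilon)\rceil-1$, so that $1\leq r<1/(8\varepsilon)$. Take $K:=r+1$ and $q_k:=r^2+3rk$ for $0\leq k\leq r$. Let $q_K$ be a large integer, and put $n_k:=q_k$. For $1\leq k\leq r$, we have $n_k\leq4r^2$ and
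\[
\rho_k=1-\frac{\varepsilon q_k+k-1}{3r}\geq1-\frac{r/2+r}{3r}=\frac12.
\]
Thus $\sum_{k<K}\rho_k/n_k\geq1/(8r)>\varepsilon$. Since $\rho_K\to1-\varepsilon$ as $q_K\to\infty$, Lemma~\ref{lock} applies. The resulting instance has $P\geq q_1\geq(r+1)^2\geq1/(64\varepsilon^2)$.

(ii) Take $K>2m/\alpha$, $n_k:=m$, $q_0:=0$, and $q_k:=t(6/\alpha)^k$ for $k\geq1$, where $t>0$ is arbitrary. Then $q_{k-1}+\sum_{j<k}b_j\leq3q_{k-1}\leq\alpha q_k/2$, so $\rho_k\geq\alpha/2$ and Lemma~\ref{lock} applies. In the resulting instance, all budgets are at most $q_k/m\leq P/m$. The last sentence of the statement follows by taking $t$ large or small.
\end{proof}

Call a mechanism \textit{invitation-neutral} if the allocation of a bidder never depends on that bidder's own invitations. This includes any ascending auction that consults the invitations of a bidder only after the bidder has dropped out, which is the scheme motivating the online model of \citet{S2025}. Such mechanisms fail even under the assumptions of Theorem~\ref{main}.

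\begin{proposition}
\label{neutral}
For every invitation-neutral mechanism and all $\alpha,\beta,T>0$, there is an instance on a path, with all budgets equal to $\beta$, in which $P\geq T$ and $\LW<\alpha P$.
\end{proposition}
\begin{proof}
Let $\beta=1$, $K>2/\alpha$, and $q_k:=2^k\lceil T\rceil$. Form a path from $K$ consecutive blocks, where block $k$ has $q_k$ bidders with valuation $q_k$. By neutrality, the allocation of a bidder in any initial segment containing them equals their allocation in the segment that ends with them. The total allocation $X_j$ to block $j$ is thus the same in every initial segment containing that block, and $\sum_jX_j\leq1$.

The first $k$ blocks form an instance with $P\geq q_k$ and $\LW\leq\sum_{j\leq k}q_jX_j$. If $\LW\geq\alpha P$ held for every $k$, we would obtain
\[
K\alpha\leq\sum_{k=1}^K\sum_{j\leq k}2^{j-k}X_j\leq2,
\]
a contradiction.
\end{proof}

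\section{Conclusion}
When budgets have a known bound and the market is large relative to it, a seller who depends on invitations can obtain almost the same revenue and LW as a seller who runs the clinching auction on the whole network. This holds for unequal private budgets, on every network, and without subsidies. The market size needed for a $1-\varepsilon$ guarantee is polynomial in $1/\varepsilon$.

The optimal exponent lies between $2$ and $12$ and remains open. Our value of $\Lambda$ exceeds $10^{31}$, so a mechanism for markets of realistic size will need a sharper analysis or a different score. We have also assumed that identities cannot be forged, and our mechanism does not guard against invitations to fictitious bidders. Without budgets, such attacks rule out every worst-case efficiency guarantee for individually rational mechanisms without a deficit \citep{CDWWZ2022}. It would be interesting to know whether the same is true in large markets with budgets.

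\appendix
\section{Omitted Proofs}
\subsection{Proof of Proposition~\ref{benchmark}}
\label{app-benchmark}
Let $q>P$. In any allocation, the bidders with $v_i\geq q$ contribute at most $W(q)<q$ to the LW, and the others contribute at most $q$. Letting $q\downarrow P$ gives $\OPT\leq2P$.

We use the following properties of the adaptive clinching auction \citep{DLN2012,BCMX2010}; see also \citet[Section~3]{S2025}. It satisfies IR and sells the whole good. The price ascends, a bidder leaves when the price reaches their valuation, and only active bidders buy, at the current price. Tied bidders leave one at a time. Sales begin at the first moment at which the set $A$ of active bidders and the price $p_s$ satisfy $B(A\setminus\{i\})\leq p_s$ for some $i\in A$. At that moment, $B(A)\leq p_s+\beta$.

All buyers belong to $A$, so $\LW^{\rm cl}\leq B(A)$. The members of $A$ have valuations of at least $p_s$, so \eqref{price} gives $P\geq\min(p_s,B(A))\geq B(A)-\beta$. This proves the upper bound. Since the whole good is sold, $\REV^{\rm cl}\geq p_s$. If $p_s<P$, then $A$ contains every bidder with $v_i\geq P$, and so $P\leq W(P)\leq B(A)\leq p_s+\beta$. This proves the lower bound.\qed

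\subsection{Proof of Corollary~\ref{constant}}
\label{app-constant}
Let $\beta=1$, replace reported budgets above $1$ by $1$, and split the good into two halves. Offer the first half at unit price $1$ to the participants in order of their distance from the seller, breaking ties by a fixed order on identities. Each bidder with $v_i\geq1$ buys as much as their budget and the remaining supply permit. Treat the second half as one unit, for which the valuations are $v_i/2$, and sell it by Algorithm~\ref{alg} with $\varepsilon=1/2$. The allowances are computed from the budgets before any purchase, but each bidder spends only what is left after the first half. Lemma~\ref{feasible} covers such expenditures, so the outcome is feasible.

Shortest paths to the bidders who precede $i$ use no invitation of $i$. The amount of the first half available to $i$ is therefore independent of $i$'s report. It acts as one more allowance, at a price below all the others, so the proof of Lemma~\ref{incentives} gives IC, IR, and NPT.

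Each bidder spends in total at least as much as they would in either half alone. Since $P\geq1$, we have $W(1)\geq1$, and the first half alone earns $1/2$. The market-clearing price of the second half is at least $P/2$. By Theorem~\ref{main}, the second half alone thus earns at least $P/4$ if $P\geq2\Lambda$. In all cases, $\REV\geq P/(4\Lambda)\geq\OPT/(8\Lambda)$.\qed

\end{document}
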